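# A short convergence proof for the fixed-point proximity algorithm with a fixed preconditioner in sparsity regularized SPECT reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the convergence theorem of Zheng, Li, Krol, Schmidtlein, Zeng and Xu for their preconditioned fixed-point proximity algorithm (PFPA). The algorithm treats a nonconvex SPECT reconstruction model made of a Poisson fidelity term and the Moreau envelope of the $\ell_0$ norm. We work in their setting: a nonnegative system matrix and data, positive additive counts, a relaxation parameter in $(0,1)$, and a fixed diagonal preconditioner satisfying their step size condition. We show that, within an explicit distance of each iterate, the nonconvex objective obeys the one-step inequality of a convex proximal gradient method. This inequality yields both the convergence of the whole sequence and the local minimality of its limit. Neither an auxiliary convex model nor the Kurdyka–Łojasiewicz property is needed. Under the same assumptions, the proof also gives an explicit neighborhood on which the limit is optimal and an $o(1/k)$ rate for the objective values.

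**Keywords:** SPECT image reconstruction, approximate sparsity, hard thresholding, nonconvex nonsmooth optimization, quasi-Fejér sequence

## 1. Introduction

Images in single photon emission computed tomography (SPECT) must often be recovered from few counts, and regularization is then needed to control noise. Zheng *et al* [14] regularized the Poisson likelihood by the Moreau envelope of the $\ell_0$ norm of the transform coefficients of the image. Their algorithm, PFPA, alternates hard thresholding with a preconditioned projected gradient step. Their main result [14, theorem 5.9] states that, for a fixed preconditioner satisfying a step size condition, the iterates converge to a local minimizer of the nonconvex objective.

Two approaches to results of this kind are in use. The first shows that the support of the sparse variable is eventually constant, proves convergence for the convex problem on that support, and then proves that a solution of the convex problem is a local minimizer of the original one. It was used by Lu [9] for iterative hard thresholding and by Shen, Xu and Zeng [13] for inpainting. Fang, Xu and Yan [6] applied it to an inexact relative of PFPA for tight frames, whose second step approximately solves a minimization problem. For convex problems with quadratic coupling, convergence of two-block proximal descent was proved by Chen *et al* [4].

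The proof in [14] takes this first approach, through eight auxiliary results. One of its steps is incomplete. Proposition 5.4(iv) there infers the Cauchy property from the square summability of the increments, and the partial sums of the harmonic series show that this inference is not valid. A proof of the theorem must therefore supply another reason for convergence.

The second approach supplies such a reason through the Kurdyka–Łojasiewicz (KL) property [1, 3], which gives convergence of bounded iterates to a critical point. Feng and Wu [7] showed that critical points of such $\ell_0$ models are local minimizers. This route depends on a Łojasiewicz inequality for an objective containing logarithms, on the abstract KL convergence theorem, and on nonconvex subdifferential calculus.

We give a more direct argument, based on two observations. First, the residual of hard thresholding acts as a subgradient of the $\ell_0$ norm, in the sense of convex analysis, on a ball of *fixed* radius. Second, the two steps of PFPA use the gradient of the smooth part of the objective at the *same* intermediate point. Together they give an inequality for the nonconvex objective itself, which we then evaluate at three kinds of points:

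- At the intermediate point, it gives the descent of the image update.
- At a cluster point, it gives convergence of the whole sequence.
- At any point near the limit, it gives local minimality.

The auxiliary convex model and the separate analysis of local minimizers thus disappear. Identification of the support also disappears when the system matrix has no zero column, as is implicit in [14]. We use it only to prove boundedness in the remaining degenerate case, so that the theorem needs no additional hypothesis.

The tools we combine have precedents. The first observation is a quantitative form of the variational convexity of the $\ell_0$ norm; see Rockafellar [12] for the concept and Khanh, Mordukhovich and Phat [8, example 2.5] for this example. The one-step inequality is modeled on the convex one of Beck and Teboulle [2]. The convergence argument is of quasi-Fejér type [5], localized in the spirit of Pennanen [10]. The descent estimate is that of [14], and we prove it again. The only result quoted below beyond calculus is that a linear image of a polyhedron is a polyhedron, and it is needed only in the degenerate case.

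Sections 2 and 3 describe the model and the algorithm. Section 4 contains the proof and the convergence rates, and section 5 concludes the paper.

## 2. The approximately sparse SPECT model

Let $A\in\mathbf R^{m\times d}$ be a system matrix with nonnegative entries, $g\in\mathbf R^m_+$ the data, and $\gamma\in\mathbf R^m$ a vector of positive additive counts. Let $D\in\mathbf R^{n\times d}$ be any matrix, and let $\lambda,\beta>0$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $N(y)$ for the set of indices $i$ with $y_i\ne0$, and $\|y\|_0$ for the cardinality of $N(y)$. For $z=(y,f)$ in $X:=\mathbf R^n\times\mathbf R^d_+$, define

$$F(f):=\langle Af,\mathbf 1\rangle-\langle\ln(Af+\gamma),g\rangle,\qquad h(z):=F(f)+\frac{\lambda}{2\beta}\|y-Df\|^2 .$$

Model (6) of [14] is

$$\min\{G(z):z\in X\},\qquad G(z):=h(z)+\lambda\|y\|_0 . \tag{1}$$

We need two elementary properties of the model. The first concerns curvature. On $\mathbf R^d_+$, the Hessian

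$$\nabla^2F(f)=A^t\operatorname{diag}\big(g_i/(Af+\gamma)_i^2\big)A$$

lies between $0$ and $LI$, where $L:=\|A\|^2\|g\|_\infty/\min_i\gamma_i^2$. Hence $h$ is convex on $X$, and its Hessian with respect to $f$ is at most $\ell I$, where

$$\ell:=L+\lambda\|D\|^2/\beta .$$

The second concerns growth. We have $h=\psi\circ T$, where

$$T(y,f):=(Af,\,y-Df),\qquad \psi(s,e):=\sum_{i=1}^m\big(s_i-g_i\ln(s_i+\gamma_i)\big)+\frac{\lambda}{2\beta}\|e\|^2 . \tag{2}$$

The function $\psi$ is continuous and coercive on $\mathbf R^m_+\times\mathbf R^n$. Consequently, $G$ is lower semicontinuous and bounded below on $X$, and $T$ is bounded on every sublevel set of $G$.

## 3. The preconditioned fixed-point proximity algorithm

Let $\alpha\in(0,1)$ and set $r:=\sqrt{\alpha\beta/2}$. The set $\operatorname{prox}_{\alpha\beta\|\cdot\|_0}(u)$ consists of the minimizers of $v\mapsto\|v\|_0+\frac1{2\alpha\beta}\|v-u\|^2$. Minimizing coordinate by coordinate, we see that each minimizer $v$ satisfies, for every $i$,

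$$\text{either}\quad v_i=u_i\ \text{ and }\ |v_i|\geqslant2r,\qquad\text{or}\quad v_i=0\ \text{ and }\ |u_i|\leqslant2r. \tag{3}$$

Let $P$ be a fixed diagonal matrix with positive diagonal entries. Starting from $z^0=(y^0,f^0)\in X$, PFPA [14, equation (22)] generates $z^k=(y^k,f^k)\in X$ by

$$\begin{cases}
y^{k+1}\in\operatorname{prox}_{\alpha\beta\|\cdot\|_0}(u^k),\qquad u^k:=\alpha Df^k+(1-\alpha)y^k,\\[2pt]
f^{k+1}=\big(f^k-\beta P\,\nabla_fh(y^{k+1},f^k)\big)_+ .
\end{cases} \tag{4}$$

Here $(\cdot)_+$ is the componentwise positive part, and any selection is allowed in the first step. The step size condition of [14] is

$$M:=(\beta P)^{-1}-\frac\ell2I\quad\text{is positive definite}. \tag{5}$$

This $M$ is the matrix $M_{\lambda,\beta,P}$ of that paper. We measure distances in the weighted norm

$$\|z\|_W^2:=\langle Wz,z\rangle,\qquad W:=\operatorname{diag}\big(aI,(\beta P)^{-1}\big),\qquad a:=\frac{\lambda(1-\alpha)}{\alpha\beta}>0 .$$

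## 4. Convergence analysis

In this section we prove that PFPA converges to a local minimizer of model (1). Throughout, the assumptions of sections 2 and 3 are in force, and $\{z^k\}$ is a sequence generated by (4). We begin with the subgradient inequality for the $\ell_0$ norm.

**Lemma 4.1.** *Let $v\in\operatorname{prox}_{\alpha\beta\|\cdot\|_0}(u)$. If $\|y-v\|_\infty\leqslant r$ or $N(y)=N(v)$, then*

$$\|y\|_0\geqslant\|v\|_0+\frac1{\alpha\beta}\langle u-v,y-v\rangle .$$

**Proof.** We compare the contributions of the $i$th coordinate to the two sides, using (3). If $v_i\neq0$, then $u_i=v_i$ and $y_i\ne0$, so both contributions equal $1$. If $v_i=0$, then $|u_i|\leqslant2r$ and $|y_i|\leqslant r$. The contribution to the right side is then $u_iy_i/(2r^2)$, which is at most $1$ and vanishes when $y_i=0$. □

The next proposition is the inequality on which the analysis rests.

**Proposition 4.2.** *Let $k\geqslant0$ and $z=(y,f)\in X$. If $\|y-y^{k+1}\|_\infty\leqslant r$ or $N(y)=N(y^{k+1})$, then*

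$$G(z^{k+1})-G(z)\leqslant\big\langle W(z^k-z^{k+1}),z^{k+1}-z\big\rangle+\frac\ell2\|f^{k+1}-f^k\|^2 . \tag{6}$$

**Proof.** Let $w:=(y^{k+1},f^k)$ and $q:=\nabla_fh(w)$. Since $\nabla_yh(w)=\frac\lambda\beta(y^{k+1}-Df^k)$, the definition of $u^k$ gives

$$\nabla_yh(w)+\frac{\lambda}{\alpha\beta}(u^k-y^{k+1})=a(y^k-y^{k+1}).$$

Hence the convexity of $h$ and lemma 4.1 yield

$$G(w)-G(z)\leqslant a\langle y^k-y^{k+1},y^{k+1}-y\rangle+\langle q,f^k-f\rangle .$$

Taylor's formula in the variable $f$ yields

$$G(z^{k+1})-G(w)\leqslant\langle q,f^{k+1}-f^k\rangle+\frac\ell2\|f^{k+1}-f^k\|^2 .$$

Finally, $(s_+-s)(s_+-t)\leqslant0$ for all $s\in\mathbf R$ and $t\geqslant0$. Taking $s=f_i^k-\beta P_{ii}q_i$ and $t=f_i$, dividing by $\beta P_{ii}$ and summing over $i$, we obtain

$$\langle q,f^{k+1}-f\rangle\leqslant\big\langle(\beta P)^{-1}(f^k-f^{k+1}),f^{k+1}-f\big\rangle .$$

The sum of the last three displayed inequalities is (6). □

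We first apply (6) at the intermediate point.

**Lemma 4.3.** *For all $k\geqslant0$,*

$$\frac a2\|y^{k+1}-y^k\|^2+\big\langle M(f^{k+1}-f^k),f^{k+1}-f^k\big\rangle\leqslant G(z^k)-G(z^{k+1}). \tag{7}$$

*In particular, $\{G(z^k)\}$ is nonincreasing and $\sum_k\|z^{k+1}-z^k\|^2<\infty$.*

**Proof.** As functions of $y$, the expressions

$$G(y,f^k)+\frac a2\|y-y^k\|^2\qquad\text{and}\qquad\lambda\Big(\|y\|_0+\frac1{2\alpha\beta}\|y-u^k\|^2\Big)$$

differ by a constant. Thus $y^{k+1}$ minimizes the first, and comparison with $y=y^k$ gives

$$G(y^{k+1},f^k)+\frac a2\|y^{k+1}-y^k\|^2\leqslant G(z^k).$$

Adding (6) with $z=(y^{k+1},f^k)$ gives (7). The last assertions follow from (5) and the fact that $G$ is bounded below. □

By lemma 4.3, the second term of

$$E_k(z):=\|z^k-z\|_W^2+\ell\sum_{j\geqslant k}\|f^{j+1}-f^j\|^2$$

is finite and tends to zero. Twice the inner product in (6) equals

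$$\|z^k-z\|_W^2-\|z^{k+1}-z\|_W^2-\|z^{k+1}-z^k\|_W^2 .$$

Therefore, for every $k$ and $z$ to which proposition 4.2 applies,

$$E_{k+1}(z)+2\big(G(z^{k+1})-G(z)\big)\leqslant E_k(z). \tag{8}$$

The next lemma provides a cluster point. Its second paragraph is needed only when some pixel is seen by no detector bin.

**Lemma 4.4.** *The sequence $\{z^k\}$ is bounded.*

**Proof.** Since $G(z^k)\leqslant G(z^0)$, the sequences $\{Af^k\}$ and $\{y^k-Df^k\}$ are bounded. If $A$ has no zero column, the nonnegativity of $A$ and $f^k$ shows that $\{f^k\}$ is bounded, and then so is $\{y^k\}$.

For general $A$, note that $y^{k+1}-y^k\to0$ and that, for $k\geqslant 1$, the nonzero entries of $y^k$ have modulus at least $2r$. Hence the vector $\sigma$ of the signs of the entries of $y^k$ is eventually constant. From then on, $z^k$ lies in the polyhedron

$$C:=\{(y,f)\in X:\ y_i=0\text{ if }\sigma_i=0,\ \ \sigma_iy_i\geqslant2r\text{ if }\sigma_i\ne0\}.$$

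On $C$ the support of $y$ is fixed, so $G$ equals $\psi\circ T$ plus a constant. The linear image $T(C)$ is a polyhedron [11, theorem 19.3], hence closed, so the coercive function $\psi$ attains its minimum on it. Thus $G$ attains its minimum on $C$ at some $\bar z$. By (8), $E_k(\bar z)$ is eventually nonincreasing, and $\{z^k\}$ is bounded. □

We can now prove the main theorem, which contains theorem 5.9 of [14].

**Theorem 4.5.** *Let the data be as in section 2, let $\alpha\in(0,1)$, and let $P$ be a fixed positive diagonal matrix satisfying (5). Then every sequence generated by PFPA from a point of $X$ converges to a local minimizer $z^\star=(y^\star,f^\star)$ of model (1). More precisely,*

$$G(y^\star,f^\star)\leqslant G(y,f)\quad\text{for all }f\in\mathbf R^d_+\text{ and all }y\text{ with }\|y-y^\star\|_\infty<\sqrt{\alpha\beta/2}. \tag{9}$$

**Proof.** By lemma 4.4, the sequence has a cluster point $z^\star\in X$. Write $E_k:=E_k(z^\star)$, so that $\liminf_k E_k=0$. Since $G$ is lower semicontinuous and $\{G(z^k)\}$ is nonincreasing,

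$$G(z^\star)\leqslant G(z^k)\quad\text{for all }k. \tag{10}$$

Choose $K$ such that $E_K\leqslant ar^2/4$ and $\|y^{k+1}-y^k\|\leqslant r/2$ for all $k\geqslant K$. If $k\geqslant K$ and $E_k\leqslant ar^2/4$, then $\|y^k-y^\star\|\leqslant r/2$, and so $\|y^{k+1}-y^\star\|_\infty\leqslant r$. Thus (8) applies with $z=z^\star$, and by (10) it gives $E_{k+1}\leqslant E_k$. By induction, $\{E_k\}_{k\geqslant K}$ is nonincreasing. Hence $E_k\to0$, and therefore $z^k\to z^\star$.

Now let $z=(y,f)\in X$ satisfy $\|y-y^\star\|_\infty<r$. Then (6) holds for all large $k$. Its right side tends to zero, and by (10) its left side is at least $G(z^\star)-G(z)$. This proves (9). □

For a tight frame, condition (5) takes a simple form.

**Corollary 4.6.** *Let the data be as in section 2 with $D^tD=I$, let $\alpha\in(0,1)$, and let the fixed positive diagonal matrix $P$ satisfy $\beta L+\lambda<2/\|P\|_\infty$. Then the conclusions of theorem 4.5 hold.*

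**Proof.** Here $\ell=L+\lambda/\beta$ and $\|P\|_\infty=\max_iP_{ii}$, so the stated inequality is (5). □

Corollary 5.10 of [14] is printed with $2\|P\|_\infty$ on the right side. It is the reciprocal form above that gives (5).

The convergence rates follow from the same inequalities.

**Theorem 4.7.** *Under the assumptions of theorem 4.5, with $\rho:=\min\{1,a/2\}$, we have for every $K\geqslant1$*

$$\min_{0\leqslant k<K}\Big\{\|y^{k+1}-y^k\|^2+\big\langle M(f^{k+1}-f^k),f^{k+1}-f^k\big\rangle\Big\}\leqslant\frac{G(z^0)-G(z^\star)}{\rho K}.$$

*Moreover, $G(z^k)-G(z^\star)=o(1/k)$.*

**Proof.** The first estimate follows by summing (7) over $0\leqslant k<K$ and using (10). For the second, let $\delta_k:=G(z^k)-G(z^\star)$, which is nonnegative and nonincreasing. Inequality (8) holds with $z=z^\star$ for all large $k$, and summing it gives $\sum_k\delta_k<\infty$. Therefore

$$k\delta_k\leqslant2\sum_{j\geqslant k/2}\delta_j\to0. \qquad □$$

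Theorem 5.11 of [14] states the first estimate with an infimum over $k\geqslant K$. That version also holds, since the infimum is zero by lemma 4.3.

## 5. Conclusions

We have proved that PFPA converges to a local minimizer of the approximately sparse SPECT model, under the assumptions of [14] on the data, the relaxation parameter and the fixed preconditioner. The proof rests on inequality (6), which holds for the nonconvex objective within a fixed distance of each iterate. It closes the gap in the original argument and avoids both the auxiliary convex model and the KL theory. It also shows that the limit is optimal against all nonnegative images and all coefficient vectors within the explicit radius in (9), and that the objective values converge at the rate $o(1/k)$. As in theorem 5.9 of [14], the preconditioner is fixed. The dynamically updated preconditioner used in the experiments of that paper is not covered.
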